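# Matching Bounds on the Uniform Error of Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features replace a shift-invariant kernel by an inner product in $\mathbb R^D$. The usual guarantees on their largest error are upper bounds in terms of a dimension, a diameter and a spectral moment. We determine this error up to universal constants, in expectation and in the upper tail, for every radial kernel in dimension $d\ge2$, every compact domain and every $D$, with no moment assumption. The answer balances the mass of a discarded set of frequencies against the expected supremum of the Gaussian process built from the remaining ones. It holds for both standard embeddings; for the sine–cosine embedding, the lower bound requires the kernel to fall to $0.9$ somewhere on the domain. For arbitrary kernels, the same formula holds on convex domains up to additive terms depending on $d/D$. We also improve the explicit constants in the classical bound.

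## 1 INTRODUCTION

Kernel methods become much cheaper when the kernel is replaced by an inner product of short feature vectors. Let $k(x,y)=k(x-y)$ be a real, continuous, positive-definite kernel on $\mathbb R^d$ with $k(0)=1$. By Bochner's theorem, $k(\Delta)=\mathbb E\cos(\omega^\top\Delta)$ for $\omega$ drawn from a symmetric probability measure $P$. Rahimi and Recht (2007) turned this identity into two embeddings:

$$
\tilde z(x)=\sqrt{\tfrac2D}\,\big(\sin\omega_i^\top x,\ \cos\omega_i^\top x\big)_{i=1}^{D/2},
\qquad
\breve z(x)=\sqrt{\tfrac2D}\,\big(\cos(\omega_i^\top x+b_i)\big)_{i=1}^{D}.
$$

Here the $\omega_i\sim P$ and $b_i\sim\mathrm{Unif}[0,2\pi]$ are independent, and $D$ is even for $\tilde z$. Write $\tilde f(x,y)=\tilde z(x)^\top\tilde z(y)-k(x,y)$, define $\breve f$ likewise, and let $f$ stand for either. We study $\|f\|_\infty=\sup_{x,y\in\mathcal X}|f(x,y)|$ for a nonempty compact set $\mathcal X\subset\mathbb R^d$ of diameter $\ell$.

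Suppose that $\sigma_p^2=\mathbb E\|\omega\|^2$ is finite. Sutherland and Schneider (2015, Proposition 1) refined the bound of Rahimi and Recht. The simpler form of their result is

$$
\Pr\big(\|\tilde f\|_\infty\ge\varepsilon\big)\le66\Big(\frac{\sigma_p\ell}{\varepsilon}\Big)^2\exp\Big(-\frac{D\varepsilon^2}{8(d+2)}\Big),\qquad\varepsilon\le\sigma_p\ell,\tag{1}
$$

and they gave an analogue for $\breve z$. Sriperumbudur and Szabó (2015) improved the rate. For $\ell\ge1$, their bound says that with probability $1-\delta$,

$$
\|\tilde f\|_\infty\le C\sqrt{\frac{d\log\big((1+\ell)(1+\sigma_p)\big)+\log(1/\delta)}{D}}.\tag{2}
$$

They deduce its optimality in $D$ and $\ell$ from asymptotic results in fixed dimension, such as those of Csörgő and Totik (1983). Neither bound uses the shape of $\mathcal X$, and neither applies to the Laplace kernel, for which $\sigma_p=\infty$.

We replace these bounds by a quantity that also bounds the error from below, for the particular kernel, domain and $D$ in use.

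The closest recent analysis is by Dutta and Dutta (2026). They remove the ambient dimension for Gaussian scale mixtures with $\sigma_p<\infty$, on manifolds and on other sets satisfying a covering condition. Their guarantee controls relative error in kernel distances and implies an additive bound; their lower bound concerns relative error. Fanning and Aktas (2026) bound the uniform error for Gaussian kernels by contraction to the underlying linear random functional.

There is also related work in probability. Marcus (1981) and Csörgő (1981) tied the central limit theorem for empirical characteristic functions, in fixed dimension, to continuity of the Gaussian limit. Marcus and Pisier (1981) and Talagrand (2014, Chapter 7) give two-sided estimates for random trigonometric sums, using translation invariance that an arbitrary $\mathcal X$ lacks. For general empirical processes, Bednorz and Martynek (2022) prove that an optimal decomposition of the function class exists, one part of which is again measured by an empirical supremum. Our formula involves only Gaussian processes.

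Section 2.1 defines the formula. Section 2.2 gives the main result, for radial kernels, and Section 2.3 treats general kernels. Section 2.4 improves the constants in (1) and (2). Section 3 draws consequences for learning methods. The longer proofs are in the appendices.

## 2 APPROXIMATION ERROR

The letters $c,C$ denote positive universal constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. None of these constants depends on $k$, $\mathcal X$, $d$ or $D$.

### 2.1 TRIMMED GAUSSIAN WIDTH

For a Borel set $A\subseteq\mathbb R^d$ of frequencies, let $G_A$ be the centered Gaussian process with covariance

$$
k_A(x,y)=\int_A\cos\big(\omega^\top(x-y)\big)\,dP(\omega).
$$

Put $W_A(T)=\mathbb E\sup_{x\in T}G_A(x)$, understood as the supremum of the expected maximum over finite subsets of $T$. Thus $W:=W_{\mathbb R^d}(\mathcal X)$ is the expected maximum on $\mathcal X$ of a Gaussian process with covariance $k$. Define

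$$
\Phi:=\frac1{\sqrt D}+\inf_A\Big[P(A^c)+\frac{W_A(\mathcal X)}{\sqrt D}\Big].\tag{3}
$$

Frequencies outside $A$ are charged their total mass, and those inside are charged their Gaussian fluctuation.

The choices $A=\emptyset$ and $A=\mathbb R^d$ give $\Phi\le2$ and $\Phi\le(1+W)/\sqrt D$. Also, $\sqrt D\,\Phi$ increases to $1+W$ as $D\to\infty$, because $W_{\mathbb R^d}(T)\le W_A(T)+\sqrt{2P(A^c)\log|T|}$ for finite $T$.

### 2.2 RADIAL KERNELS

Call $\mathcal X$ *wide* if $k(x,y)\le0.9$ for some $x,y\in\mathcal X$. A lower bound for $\tilde z$ needs some condition of this kind, since $\tilde f$ vanishes when $\mathcal X$ is a single point.

**Proposition 1.** *Let $d\ge2$, let $k(\Delta)$ depend only on $\|\Delta\|$, and let $\mathcal X$ be compact.*

*(i) For both embeddings, $\mathbb E\|f\|_\infty\le C\Phi$, and for every $t>0$,*

$$
\Pr\big(\|f\|_\infty\ge C\Phi+t\big)\le e^{-Dt^2/8}.
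$$

*(ii) Suppose that $f=\breve f$, or that $f=\tilde f$ and $\mathcal X$ is wide. Then $\mathbb E\|f\|_\infty\ge c\,\Phi$, and for every $\delta\in(0,c]$,*

$$
\Pr\bigg(\|f\|_\infty\ge c\min\Big\{1,\ \Phi+\sqrt{\tfrac{\log(1/\delta)}{D}}\Big\}\bigg)\ge\delta .
$$

For the upper bound, we condition on the lengths of the frequencies and apply generic chaining to their directions. An inequality of Daniels (1945) controls the sampled lengths at all scales at once, so no moments are needed.

The lower bound is the harder part, because it must hold at values of $D$ where no central limit theorem applies. We choose a net whose spacing depends on the error itself. On the net, the theorem of Bednorz and Latała (2014) lets us pass from random signs to Gaussians. Inside each cell, we couple the frequencies with the maximizer of a linear Gaussian process. Appendix B contains the proof and the calculations for the following examples.

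For the Gaussian kernel of bandwidth $\sigma$, we have $\Phi\asymp\min\{1,(1+W)/\sqrt D\}$. So on any wide domain, for $\varepsilon,\delta\le c$,

$$
D\asymp\frac{W^2+\log(1/\delta)}{\varepsilon^2}
$$

features are necessary and sufficient for error $\varepsilon$ with confidence $1-\delta$. On a ball of diameter $\ell\ge\sigma$, $W^2\asymp d\log(1+\ell/\sigma)$. Since $\sigma_p=\sqrt d/\sigma$, the count given by (2) has an extra term $d\log d$ in its numerator. On the $s$-sparse vectors of norm at most $\sigma$, $W^2\asymp s\log(ed/s)$.

Trimming is essential for heavy-tailed spectra. Take the Laplace kernel $e^{-\|\Delta\|}$ on a ball of radius $r\le1$. Then

$$
\mathbb E\|\breve f\|_\infty\asymp\Big(\frac{r^2d}{D}\Big)^{1/3}\qquad\text{whenever }1\le r^2d\le D\le d/r.\tag{4}
$$

The error therefore decays like $D^{-1/3}$ over a range that can be arbitrarily long.

Sutherland and Schneider showed that $\tilde z$ has lower variance than $\breve z$ for the Gaussian kernel. Proposition 1 limits the possible gain: for radial kernels on wide domains, the two expected uniform errors differ by at most a universal factor.

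### 2.3 GENERAL KERNELS

Convexity of the domain can take the place of rotational symmetry of the kernel.

**Proposition 2.** *Let $k$ be any kernel as in Section 1, with $d\ge1$, and let $\mathcal X$ be compact and convex. For both embeddings,*

$$
\mathbb E\|f\|_\infty\lesssim\Phi+\frac dD .
$$

*Conversely,*

$$
\Phi\lesssim\mathbb E\|\breve f\|_\infty+\frac dD,\qquad\Phi\lesssim\mathbb E\|\tilde f\|_\infty+\sqrt{\frac dD}.
$$

The proof, in Appendix C, averages the process over small translations. This damps a set of frequencies of small mass, which is the set we discard. The same averaging works for the sampled and the Gaussian process, and so gives both directions.

Since $\Phi$ and $\mathbb E\|\breve f\|_\infty$ are both at least $c/\sqrt D$, we get $\mathbb E\|\breve f\|_\infty\asymp\Phi$ for every kernel once $D\ge d^2$. Among sets of diameter $\ell$, a ball has the largest difference set $\mathcal X_\Delta:=\mathcal X-\mathcal X$, and hence the largest $\|\tilde f\|_\infty$. Proposition 2 thus identifies, for each kernel, the best bound on $\mathbb E\|\tilde f\|_\infty$ in terms of the diameter, up to constant factors and an additive $\sqrt{d/D}$.

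Some additive term is unavoidable. Let $k(\Delta)=\frac1d\sum_j\cos\Delta_j$ and $\mathcal X=\{x:\|x\|_1\le\pi D\}$. The Gaussian process is $d^{-1/2}\sum_j(g_j\cos x_j+g_j'\sin x_j)$, so $W\lesssim D\sqrt{\log(2d)/d}$ and $\Phi\to D^{-1/2}$ as $d\to\infty$. Now let $x$ equal $\pi$ on the sampled coordinates and $0$ elsewhere. Then $|\tilde f(x,0)|\ge2-D/d$.

### 2.4 EXPLICIT CONSTANTS

In the setting of (1), a short argument gives good numerical constants. It applies concentration separately to each cell of a net.

**Proposition 3.** *Suppose $0<\sigma_p<\infty$, and let $\mathcal X$ be compact with diameter $\ell$. For $\varepsilon>0$, put $v=\sup_{\Delta\in\mathcal X_\Delta}\operatorname{Var}\cos(\omega^\top\Delta)$ and $\alpha=\min(1,v+\varepsilon)$. For every $\gamma\in(0,\frac1{10}]$,*

$$
\Pr\big(\|\tilde f\|_\infty\ge\varepsilon\big)\le2\Big(1+\frac{6\sigma_p\ell}{\gamma\varepsilon\sqrt D}\Big)^d\exp\Big(-\frac{(1-\gamma)^2D\varepsilon^2}{4\alpha}\Big).
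$$

*In particular, this probability is at most $\delta$ if*

$$
D\ge\frac1{\varepsilon^2}\max\Big\{d,\ 5\alpha\Big[d\log\Big(1+\frac{60\,\sigma_p\ell}{\sqrt d}\Big)+\log\frac2\delta\Big]\Big\}.
$$

*Proof.* Let $m=D/2$ and $r=\gamma\varepsilon\sqrt m/(2\sigma_p)$. Cover $\mathcal X_\Delta$ by at most $(1+2\ell/r)^d$ balls of radius $r$. Let $Z$ be the supremum of $\tilde f$, or of $-\tilde f$, over the part of $\mathcal X_\Delta$ in one ball. With independent random signs $\zeta_i$, symmetrization and scalar contraction give

$$
\mathbb EZ\le\frac{2r}m\,\mathbb E\Big\|\sum_i\zeta_i\omega_i\Big\|\le\gamma\varepsilon .
$$

Put $t=(1-\gamma)\varepsilon$. McDiarmid's inequality bounds $\Pr(Z\ge\mathbb EZ+t)$ by $e^{-mt^2/2}$. Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5), applied to the summands divided by two, bounds it by

$$
\exp\Big(-\frac{mt^2}{2(v+4\,\mathbb EZ+2t/3)}\Big)\le\exp\Big(-\frac{mt^2}{2(v+\varepsilon)}\Big).
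$$

A union bound over balls and signs proves the first claim. Taking $\gamma=\frac1{10}$ gives the second. ∎

As $\ell\to\infty$ and $\gamma\to0$, the coefficient of $d\varepsilon^{-2}\log\ell$ in the sufficient number of features tends to $4\alpha$. It is $16\min(1,v+\varepsilon/3)$ in Sutherland and Schneider (2015), and $4096$ in Sriperumbudur and Szabó (2015).

## 3 DOWNSTREAM ERROR

### 3.1 KERNEL RIDGE REGRESSION

Consider $n$ training points in $\mathcal X$, centered labels of empirical variance $\sigma_y^2$, and regularization $n\lambda_0$. Sutherland and Schneider (2015, Section 3.1) show that using features changes each prediction on $\mathcal X$ by at most $(\lambda_0+1)\lambda_0^{-2}\sigma_y\|f\|_\infty$. In the setting of Proposition 1, all predictions therefore change by at most $\varepsilon$, with probability $1-\delta$, once

$$
D\ge C\Big(\frac{(\lambda_0+1)\sigma_y}{\lambda_0^2\,\varepsilon}\Big)^2\Big(W^2+\log\frac2\delta\Big).
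$$

This covers the Laplace kernel and every Matérn kernel.

### 3.2 MEAN MAP KERNELS

The mean map kernel of two samples is the average of $k$ over pairs with one point from each. Its approximation error is an average of values of $f$, and samples of size one recover every value. The worst error over all samples in $\mathcal X$ is thus exactly $\|f\|_\infty$, and both our upper and our lower bounds apply to it.

## 4 DISCUSSION

For radial kernels, the quantity (3) gives the order of the uniform error at every number of features. For other kernels it does so on convex domains, up to the additive terms of Proposition 2.

We have not determined the error of $\tilde z$ on domains that are not wide, where it can be smaller than $\Phi$. For a non-radial kernel on a non-convex domain, Proposition 2 gives only an upper bound, through the convex hull. We have also not estimated the universal constants in Propositions 1 and 2.

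## A PRELIMINARIES FOR THE PROOFS

Let $m$ be the number of frequencies: $D/2$ for $\tilde z$ and $D$ for $\breve z$. Replacing $D$ by $m$ changes $\Phi$ by at most a factor $\sqrt2$. The symbols $\zeta_i$ denote independent uniform signs, or vectors of such signs, as the context requires. For a standard Gaussian vector $g$, let $w(Y)=\mathbb E\sup_{y\in Y}g^\top y$.

Put $\psi_\omega(x)=(\cos\omega^\top x,\sin\omega^\top x)$, which we also view as a complex number. The canonical pseudometric $\rho_A$ of $G_A$ satisfies

$$
\rho_A(x,y)^2:=\mathbb E\big(G_A(x)-G_A(y)\big)^2=\int_A\|\psi_\omega(x)-\psi_\omega(y)\|^2\,dP(\omega).
$$

### A.1 KNOWN RESULTS

Besides elementary inequalities, Gaussian concentration and Dudley's entropy bound, we use the following. For (T1) and (T3), see Ledoux and Talagrand (1991).

**(T1) Symmetrization.** For i.i.d. $X_i$ and a class of functions $h$ bounded by $2$,

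$$
\mathbb E\sup_h\Big|\frac1m\sum_ih(X_i)-\mathbb Eh\Big|+m^{-1/2}\asymp\frac1m\mathbb E\sup_h\sum_i\zeta_ih(X_i)+m^{-1/2}.
$$

**(T2) Contraction** (Maurer, 2016). If $h_i$ is real-valued and $|h_i(t)-h_i(t')|\le\|u_i(t)-u_i(t')\|$ for all $i,t,t'$, then

$$
\mathbb E\sup_t\sum_i\zeta_ih_i(t)\le\sqrt2\,\mathbb E\sup_t\sum_i\zeta_i^\top u_i(t).
$$

Treating coordinates separately extends this to $\mathbb R^2$-valued $h_i$, with constant $2\sqrt2$.

**(T3) Gaussian comparison and Sudakov minoration.** If the canonical pseudometric of one centered Gaussian process is at most $a$ times that of another, the same holds for their expected suprema. If distinct points of a finite set $N$ satisfy $\rho_A\ge a$, then $a\sqrt{\log|N|}\lesssim W_A(N)$.

**(T4) Generic chaining and majorizing measures** (Talagrand, 2014, Chapter 2). Let $Z$ be a centered process on a finite set $T$ such that, for all $t>0$,

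$$
\Pr(|Z_x-Z_y|\ge t)\le2\exp\Big(-\min\Big\{\frac{t^2}{a^2\rho_A(x,y)^2},\frac tb\Big\}\Big).
$$

Then $\mathbb E\max_TZ\lesssim aW_A(T)+b\log|T|$. The sub-Gaussian case is $b=0$.

**(T5) The Bernoulli theorem** (Bednorz and Latała, 2014, Theorem 1.1). Let $T\subset\mathbb R^n$ be bounded and $\beta=\mathbb E\sup_{t\in T}\zeta^\top t$. Then $T\subseteq T_1+T_2$ for some sets with $\sup_{t\in T_1}\|t\|_1\lesssim\beta$ and $w(T_2)\lesssim\beta$.

### A.2 REDUCTION TO ONE PROCESS

For a weight $a:\mathbb R^d\to[0,1]$, define

$$
F_a(x)=\sum_{i=1}^ma(\omega_i)\,\zeta_i^\top\psi_{\omega_i}(x),\qquad R_a=\frac1m\,\mathbb E\sup_{x\in\mathcal X}F_a(x).
$$

We write $F_A,R_A$ when $a=1_A$, and $R=R_{\mathbb R^d}$. The map $a\mapsto R_a$ is nonnegative and sublinear. It is also monotone, since the expectation over signs is convex and even in each $a(\omega_i)$. In particular,

$$
R\le R_A+\sqrt2\,P(A^c).\tag{5}
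$$

**Lemma 1.**

*(a) For every Borel set $A$,*

$$
\mathbb E\sup_{x,y\in\mathcal X}\Big|\frac1m\sum_i1_A(\omega_i)\cos\big(\omega_i^\top(x-y)\big)-k_A(x,y)\Big|\lesssim R_A+m^{-1/2}.
$$

*In particular, $\mathbb E\|\tilde f\|_\infty\lesssim R+m^{-1/2}$.*

*(b) $\mathbb E\|\breve f\|_\infty\asymp R+m^{-1/2}$.*

*(c) If $v\in\mathcal X_\Delta$ and $a_v(\omega)=|\sin\omega^\top v|$, then $R_{a_v}\lesssim\mathbb E\|\tilde f\|_\infty+m^{-1/2}$.*

*Proof.* Both $\cos(\omega^\top(x-y))$ and $2\cos(\omega^\top x+b)\cos(\omega^\top y+b)$ are $2\sqrt2$-Lipschitz functions of $(\psi_\omega(x),\psi_\omega(y))$. So (T1) and (T2) give (a) and the upper bound in (b).

For the lower bound in (b), write $\breve f=f_1+f_2$, where

$$
f_2(x,y)=\frac1m\sum_i\cos\big(\omega_i^\top(x+y)+2b_i\big)
$$

and $f_1$ does not involve the $b_i$. Adding $\pi/2$ to every $b_i$ preserves the law and negates $f_2$. Hence $\mathbb E\|f_2\|_\infty\le\mathbb E\|\breve f\|_\infty$.

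For fixed $y$, we have $f_2(x,y)=\frac1m\sum_ie_i^\top\psi_{\omega_i}(x)$, where the $e_i$ are uniform on the unit circle and independent of the frequencies. The coordinates of $e_i$ have independent uniform signs, independent of their absolute values, and those absolute values have mean $2/\pi$. By Jensen's inequality,

$$
\mathbb E\|f_2\|_\infty\ge\frac{2}{\pi m}\,\mathbb E\sup_x|F_{\mathbb R^d}(x)|.
$$

This is at least $2R/\pi$. It is also $\gtrsim m^{-1/2}$, by Khintchine's inequality at one point.

For (c), write $v=x_1-x_0$. The matrix $M_\omega$ with rows $\psi_\omega(x_0)$ and $\psi_\omega(x_1)$ has determinant $\sin\omega^\top v$ and norm at most $\sqrt2$. Its least singular value is therefore at least $a_v(\omega)/\sqrt2$, so

$$
a_v(\omega)\|\psi_\omega(x)-\psi_\omega(x')\|\le\sqrt2\,\|M_\omega\psi_\omega(x)-M_\omega\psi_\omega(x')\|.
$$

The coordinates of $M_\omega\psi_\omega(x)$ are $\cos(\omega^\top(x-x_j))$ for $j=0,1$. Apply (T2), and then (T1) to each coordinate. ∎

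### A.3 ANCHOR POINTS

On a set that is well separated relative to the error, the error controls the Gaussian process. The argument is in the spirit of Talagrand's comparison of Gaussian and Bernoulli averages under a bound on the coordinates.

**Lemma 2.** *There is a universal $C_0$ with the following property. Let $H$ be a Borel set and $\eta=R_H+m^{-1/2}$. If $N\subseteq\mathcal X$ is finite and $\rho_H(x,y)^2\ge C_0\eta$ for all distinct $x,y\in N$, then $W_H(N)\lesssim\eta\sqrt m$.*

*Proof.* Let $t(x)=(1_H(\omega_i)\psi_{\omega_i}(x))_{i\le m}\in[-1,1]^{2m}$. By Lemma 1(a) and two applications of Markov's inequality, some realization of the frequencies satisfies both

$$
\mathbb E_\zeta\max_{x\in N}\zeta^\top t(x)\le3\eta m
\quad\text{and}\quad
\|t(x)-t(y)\|^2\ge m\big(\rho_H(x,y)^2-C\eta\big)\ \text{ for all }x,y\in N.
$$

Fix it. By (T5), $t(x)=t_1(x)+t_2(x)$ with $\|t_1(x)\|_1\lesssim\eta m$ and $w(t_2(N))\lesssim\eta m$.

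Let $t_3(x)$ be the Euclidean projection of $t_2(x)$ onto $[-1,1]^{2m}$. In each coordinate, $|t-t_3|\le\min(2,|t_1|)$. Hence $\|t(x)-t_3(x)\|^2\le2\|t_1(x)\|_1\lesssim\eta m$. Projection does not increase distances, so for $C_0$ large enough and distinct $x,y\in N$,

$$
\|t_2(x)-t_2(y)\|\ge\|t(x)-t(y)\|-C\sqrt{\eta m}\ge\tfrac12\sqrt m\,\rho_H(x,y).
$$

By (T3), $\frac12\sqrt m\,W_H(N)\le w(t_2(N))\lesssim\eta m$. ∎

## B PROOF OF PROPOSITION 1

Since $k$ is radial, we can write $\omega=S\theta$, where $S\ge0$ and $\theta$ is independent of $S$ and uniform on the sphere of radius $\sqrt d$. For a unit vector $u$, the variable $\xi=\theta^\top u$ has variance $1$ and is sub-Gaussian with a universal constant. For $q\in[0,\infty]$, put

$$
\phi_q(r)^2=\mathbb E\min\{1,(S\wedge q)^2r^2\}.
$$

Conditioning on $S$ shows that $\rho_A(x,y)\le2\phi_\infty(\|x-y\|)$ for every $A$.

For $p\in(0,1)$, let $q(p)$ be the least $q\ge0$ with $\Pr(S>q)\le p$. Then $\Pr(S\ge q(p))\ge p$.

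### B.1 KERNEL DISTANCES

**Lemma 3.** *There is a universal $c_0>0$ such that $\Pr\big(|\sin t\xi|\ge c_0\min(1,t)\big)\ge0.9$ for all $t\ge0$. Also, $\operatorname{Var}\cos(t\xi)\gtrsim1$ for $t\ge\frac14$.*

*Proof.* The density of $\xi$ is $c_d(1-s^2/d)^{(d-3)/2}$ on $|s|<\sqrt d$, with $c_d\le1$. Its $L_{3/2}$ norm is bounded uniformly over $d\ge2$.

Let $t>0$, and let $E\subset\mathbb R$ be $2\pi$-periodic with measure $\beta$ per period. The set $\{s\in[-5,5]:ts\in E\}$ has measure at most $3\beta/\min(1,t)$. By the inequalities of Hölder and Chebyshev,

$$
\Pr(t\xi\in E)\le C\Big(\frac{\beta}{\min(1,t)}\Big)^{1/3}+\frac1{25}.
$$

For the first claim, take $E=\{s:|\sin s|<c_0\min(1,t)\}$, for which $\beta\lesssim c_0\min(1,t)$. For the second, take $E=\{s:|\cos s-\mathbb E\cos t\xi|<c\}$, for which $\beta\lesssim\sqrt c$. In both cases a small enough constant makes the probability at most $0.1$. ∎

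Since $\|\psi_\omega(x)-\psi_\omega(y)\|=2|\sin(\omega^\top(x-y)/2)|$, Lemma 3 gives

$$
\Pr\Big(\|\psi_\omega(x)-\psi_\omega(y)\|\ge c_0\min\{1,S\|x-y\|\}\ \Big|\ S\Big)\ge0.9.\tag{6}
$$

**Lemma 4.** *If $q<\infty$ and $\Pr(S\ge q)\ge2P(A^c)$, then $\rho_A(x,y)\gtrsim\phi_q(\|x-y\|)$.*

*Proof.* Let $Z=\min\{1,(S\wedge q)\|x-y\|\}$ and $V=1_A(\omega)\|\psi_\omega(x)-\psi_\omega(y)\|$. The variable $Z$ takes its largest possible value on $\{S\ge q\}$. So whenever $\Pr(Z>t)$ is positive, it is at least $2P(A^c)$. In that case (6) gives

$$
\Pr(V>c_0t)\ge0.9\Pr(Z>t)-P(A^c)\ge0.4\Pr(Z>t).
$$

Integrate against $2t\,dt$ over $t\ge0$. ∎

### B.2 UPPER BOUND

Fix $A$ and put $p=P(A^c)+m^{-1/2}$. We show that $R\lesssim p+W_A(\mathcal X)/\sqrt m$. We may assume $p<\frac12$, since $R\le\sqrt2$. Let $q=q(2p)$ and $B=\{S\le q\}$, so that $R\le R_B+2\sqrt2\,p$ by (5).

Define

$$
M=\sup_{s\ge0}\frac{\#\{i:S_i>s\}}{m\Pr(S>s)},
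$$

with $0/0=0$. While its denominator is positive, this ratio is a nonnegative right-continuous martingale in $s$ with mean one. Doob's inequality gives Daniels' bound $\Pr(M>\lambda)\le1/\lambda$, and so $\mathbb E\sqrt M\le2$.

Let $r=\|x-y\|$ and $h(s)=\min\{1,(s\wedge q)^2r^2\}$. Given the $S_i$, the increment $F_B(x)-F_B(y)$ is a sum of independent symmetric terms. The $i$th is at most $\sqrt2\,1\{S_i\le q\}\min\{2,S_i|\theta_i^\top(x-y)|\}$ in absolute value. The sum is therefore sub-Gaussian with variance factor $C\sum_ih(S_i)$. Since $h$ is nondecreasing and $h(0)=0$,

$$
\sum_ih(S_i)=\int_0^\infty h'(s)\,\#\{i:S_i>s\}\,ds\le Mm\,\phi_q(r)^2\lesssim Mm\,\rho_A(x,y)^2,
$$

where the last step is Lemma 4.

Applying (T4) conditionally, with $b=0$, gives $mR_B\lesssim\mathbb E\sqrt{Mm}\;W_A(\mathcal X)\le2\sqrt m\,W_A(\mathcal X)$. Taking the infimum over $A$ and using Lemma 1, we obtain $\mathbb E\|f\|_\infty\lesssim\Phi$ for both embeddings.

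### B.3 A LOWER BOUND ON SMALL SETS

**Lemma 5.** *There is a universal $c_1\in(0,1]$ with the following property. Let $n\ge1$, and let $\theta_i$ be finitely many independent uniform points on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Let $Y$ be compact with $0\in Y\subseteq\{y:\|y\|\le r\}$. Suppose that*

$$
0<s_i\le c_1/r,\qquad0\le h_i\le c_1,\qquad\sum_ih_i^2/s_i^2\le w(Y)^2.
$$

*Then $\mathbb E\sup_{y\in Y}\sum_i\sin(s_i\theta_i^\top y)\gtrsim\sum_ih_i$.*

*Proof.* We may assume $w:=w(Y)>0$. Put $\tau_i=h_i/(2s_iw)$, so that $\sum_i\tau_i^2\le\frac14$. Take independent standard Gaussian vectors $g_0,g_1,\dots$ in $\mathbb R^n$, and set

$$
\theta_i=\sqrt n\,\frac{g_i}{\|g_i\|},\qquad g_*=\sum_{i\ge1}\tau_ig_i+\Big(1-\sum_{i\ge1}\tau_i^2\Big)^{1/2}g_0 .
$$

Let $y_*$ maximize $g_*^\top y$ over $Y$, chosen as a measurable function of $e=g_*/\|g_*\|$. Then $V=g_*^\top y_*$ is nonnegative and has mean $w$. Because $0\in Y$, we have $\sup_Y\|y\|\le\sqrt{2\pi}\,w$. Gaussian concentration then gives $\mathbb EV^3\lesssim w^3$.

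Let $\chi(g)=1\{\|g\|\ge\sqrt n/2\}$. The Paley–Zygmund inequality gives $\mathbb E\chi(g)\ge\frac3{16}$. The $\chi(g_i)$ are independent of the $\theta_i$, and deleting independent centered summands cannot increase an expected supremum. Since the suprema are also nonnegative,

$$
\mathbb E\sup_Y\sum_i\sin(s_i\theta_i^\top y)
\ge\mathbb E\sup_Y\sum_i\chi(g_i)\sin(s_i\theta_i^\top y)
\ge\sum_i\mathbb E\big[\chi(g_*)\chi(g_i)\sin(s_i\theta_i^\top y_*)\big].
$$

We show that the $i$th term is $\gtrsim h_i$. Drop the index, and put $U=g^\top y_*$.

*Linearization.* Given $g_*$, the vector $g$ has law $\mathcal N(\tau g_*,(1-\tau^2)I)$. Since $V\ge0$, its density at a point with $U>0$ is at least its density at the reflection of that point in $y_*^\perp$. Consider

$$
\chi(g)\big[\sin(s\theta^\top y_*)-s\theta^\top y_*\big]+\tfrac43s^3U^3 .
$$

This function is odd under the reflection. It is nonnegative when $U\ge0$, because $0\le\theta^\top y_*\le2U$ if $\chi(g)=1$, and $\sin t\ge t-t^3/6$ for $t\ge0$. Its conditional mean is therefore nonnegative, and

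$$
\mathbb E\big[\chi(g_*)\chi(g)\sin(s\theta^\top y_*)\big]\ge s\,\mathbb E\big[\chi(g_*)\chi(g)\,\theta^\top y_*\big]-\tfrac43s^3\,\mathbb E\big[\chi(g_*)U^3\big].\tag{7}
$$

*The cubic term.* We have $\mathbb E[U^3\mid g_*]=\tau^3V^3+3\tau(1-\tau^2)V\|y_*\|^2\ge0$. Hence

$$
s^3\,\mathbb E[\chi(g_*)U^3]\lesssim h^3+h(sr)^2\le2c_1^2h.
$$

*The linear term.* Let $\Gamma(g)=\chi(g)g/\|g\|$. Orthogonal invariance gives $\mathbb E[\chi(g_*)\Gamma(g)\mid e]=\beta e$, where $\beta=\mathbb E\,\Gamma(g)^\top\Gamma(g_*)$. The linear term in (7) thus equals

$$
s\sqrt n\,\beta\,\mathbb E[e^\top y_*]=\frac{s\sqrt n\,\beta w}{\mathbb E\|g_*\|}.
$$

Let $\Gamma_j$ be the component of degree $j$ in the Hermite expansion of $\Gamma$. Since $\mathbb E\,\Gamma(g)g^\top=n^{-1}\mathbb E[\chi(g)\|g\|]\,I$,

$$
\beta=\sum_j\tau^j\,\mathbb E\|\Gamma_j(g)\|^2\ge\tau\,\mathbb E\|\Gamma_1(g)\|^2=\frac\tau n\big(\mathbb E[\chi(g)\|g\|]\big)^2\gtrsim\tau .
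$$

As $\mathbb E\|g_*\|\le\sqrt n$, the linear term is $\gtrsim s\tau w=h/2$. For small enough $c_1$, it is at least twice the cubic term. ∎

### B.4 LOWER BOUND

#### B.4.1 Choice of Frequencies and Scales

We first choose a unit vector $u$, a number $s_0\ge0$, and a set $H$ of frequencies determined by $S$ and $\xi=\theta^\top u$, such that

$$
\Pr(S\ge s_0)\ge\tfrac1{30},\qquad
\Pr(\omega\in H\mid S)\ge0.9\ \text{ on }\{S\ge s_0\},\qquad
R_H\lesssim\mathbb E\|f\|_\infty+m^{-1/2}.\tag{8}
$$

For $\breve z$, take any $u$, $s_0=0$ and $H=\mathbb R^d$, and use Lemma 1(b).

For $\tilde z$, pick $v\in\mathcal X_\Delta$ with $k(v)\le0.9$. Take $u=v/\|v\|$, $s_0=1/(4\|v\|)$ and $H=\{a_v\ge c_0/4\}$. The first condition follows from

$$
0.1\le1-k(v)\le\mathbb E\min\{2,S^2\|v\|^2/2\}\le\tfrac1{32}+2\Pr(S\ge s_0).
$$

The other two follow from Lemma 3 and Lemma 1(c).

Put $\eta=R_H+m^{-1/2}$. We will prove that $\Phi\lesssim\eta$.

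By Chebyshev's association inequality, every nondecreasing $h\ge0$ satisfies

$$
\mathbb E\big[h(S)1\{S\ge s_0\}\big]\ge\tfrac1{30}\,\mathbb Eh(S).\tag{9}
$$

Given $S\ge s_0$, the event in (6) and the event $\omega\in H$ occur together with probability at least $0.8$. Hence (9) gives

$$
\rho_H(x,y)\gtrsim\phi_\infty(\|x-y\|).\tag{10}
$$

Let $p=K\eta$, where $K$ is a large universal constant. Until we fix $K$, implied constants do not depend on it. We may assume $2p<\frac1{30}$, since otherwise $\Phi\le2\le120K\eta$. Set

$$
q=q(p),\qquad q'=q(2p),\qquad A=\{S\le q'\}.
$$

Then $s_0\le q'\le q$, $\Pr(q'\le S\le q)\ge p$ and $P(A^c)\le2p$. It suffices to show that $W_A(\mathcal X)\lesssim\eta\sqrt m$. This is trivial if $q'=0$, so assume $q'>0$.

#### B.4.2 Anchor Points

Let $r=c_1/(2q)$, and let $N$ be a maximal subset of $\mathcal X$ with pairwise Euclidean distances at least $r$. By (10), distinct points of $N$ satisfy

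$$
\rho_H(x,y)^2\gtrsim\phi_\infty(r)^2\ge c_1^2p/4 .
$$

For large $K$, Lemma 2 therefore gives $W_H(N)\lesssim\eta\sqrt m$.

The cells $\mathcal X_{x_0}=\{x\in\mathcal X:\|x-x_0\|\le r\}$, for $x_0\in N$, cover $\mathcal X$. On each cell, $G_A(x)-G_A(x_0)$ has standard deviation at most $2\phi_\infty(r)$. Gaussian concentration for the supremum over each cell yields

$$
W_A(\mathcal X)\le W_A(N)+2\phi_\infty(r)\sqrt{2\log|N|}+\max_{x_0\in N}W_A(\mathcal X_{x_0}).\tag{11}
$$

By (10) and (T3), the first two terms are $\lesssim W_H(N)\lesssim\eta\sqrt m$.

#### B.4.3 Inside a Cell

Fix $x_0\in N$. Let $Y=\mathcal X_{x_0}-x_0$, let $\bar Y$ be its projection onto $u^\perp$, and put $\nu^2=\mathbb E(S\wedge q')^2$. Since $\rho_A(x,y)\le\nu\|x-y\|$ and $\nu r\le1\le\eta\sqrt m$,

$$
W_A(\mathcal X_{x_0})\le\nu\,w(Y)\le\nu\,w(\bar Y)+\eta\sqrt m.\tag{12}
$$

It remains to bound $\nu\,w(\bar Y)$.

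The projection of $\omega$ onto $u^\perp$ is $\bar\omega=\bar S\bar\theta$. Here $\bar\theta$ is uniform on the sphere of radius $\sqrt{d-1}$ in $u^\perp$ and independent of $(S,\xi)$, and

$$
\bar S=S\sqrt{\frac{d-\xi^2}{d-1}}\le\sqrt2\,S.
$$

Let $J=\{\omega\in H:\ s_0\le S\le q,\ \xi^2<3d/4\}$. This set is determined by $(S,\xi)$, and on it $S/2\le\bar S\le c_1/r$. By Markov's inequality, $\Pr(\xi^2\ge3d/4)\le\frac23$. So $\Pr(\omega\in J\mid S)\ge\frac15$ whenever $s_0\le S\le q$.

We estimate from both sides the quantity

$$
Q=\mathbb E\sup_{y\in Y}\sum_i1_J(\omega_i)\sin(\bar\omega_i^\top y).
$$

*From above.* The $\bar\theta_i$ are symmetric, so inserting signs $\zeta_i$ does not change $Q$. Since $\bar\omega^\top y=\omega^\top y-S\xi\,u^\top y$,

$$
|\sin\bar\omega^\top y-\sin\bar\omega^\top y'|\le\|\psi_\omega(x_0+y)-\psi_\omega(x_0+y')\|+|S\xi\,u^\top(y-y')|.
$$

By (T2),

$$
Q\lesssim mR_J+r\,\mathbb E\Big|\sum_i\zeta_i1_J(\omega_i)S_i\xi_i\Big|\le mR_H+rq\sqrt m\le m\eta.\tag{13}
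$$

*From below.* Let $\lambda_i=1_J(\omega_i)\min\{1,S_i/q'\}^2$ and $\Lambda=\sum_i\lambda_i$. Condition on all the $(S_i,\xi_i)$, and suppose $\Lambda>0$. Indices with $\lambda_i=0$ contribute nothing to the sum defining $Q$. To the others, apply Lemma 5 on $\bar Y$, with

$$
s_i=\bar S_i,\qquad h_i=\kappa\lambda_i,\qquad\kappa=\min\Big\{c_1,\ \frac{q'\,w(\bar Y)}{2\sqrt\Lambda}\Big\}.
$$

Its hypothesis holds because $\lambda_i/S_i^2\le1/q'^2$, so that $\sum_ih_i^2/s_i^2\le4\kappa^2\Lambda/q'^2\le w(\bar Y)^2$. Therefore

$$
Q\gtrsim\mathbb E\min\big\{\Lambda,\ q'\,w(\bar Y)\sqrt\Lambda\big\}.\tag{14}
$$

The event $\{S>q\}$ contributes at most $pq'^2$ to $\mathbb E(S\wedge q')^2$, while $\{q'\le S\le q\}$ contributes at least that much. Together with (9), this gives

$$
\mathbb E\Lambda\ge\frac m{10\,q'^2}\,\mathbb E\big[(S\wedge q')^21\{S\ge s_0\}\big]\gtrsim\frac{m\nu^2}{q'^2}\ge2mp\ge2K.
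$$

Also $\operatorname{Var}\Lambda\le\mathbb E\Lambda$. So for large $K$, we have $\Lambda\ge\frac12\mathbb E\Lambda$ with probability at least $\frac12$. Combining (13) and (14),

$$
\min\big\{Km\eta,\ \nu\,w(\bar Y)\sqrt m\big\}\le Cm\eta,
$$

with $C$ independent of $K$. Now fix $K>C$, large enough for the earlier steps. Then $\nu\,w(\bar Y)\le C\eta\sqrt m$. By (11) and (12), $W_A(\mathcal X)\lesssim\eta\sqrt m$. With (8), we have proved

$$
\Phi\lesssim\mathbb E\|f\|_\infty+m^{-1/2}.\tag{15}
$$

### B.5 TAIL PROBABILITIES

Replacing one frequency, and its phase if it has one, changes $\|f\|_\infty$ by at most $4/D$. McDiarmid's inequality and Section B.2 give part (i). The Efron–Stein inequality gives $\operatorname{Var}\|f\|_\infty\lesssim1/D$.

Under the hypotheses of (ii), there is a pair $x,y$ for which $f(x,y)$ is the mean of $m$ i.i.d. centered variables bounded by $3$, with variance $\gtrsim1$. For $\breve f$, the phases alone contribute variance $\frac12$. For $\tilde f$, take $x-y=v$, condition on $S$, and use Lemma 3 and (8).

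A sum $T$ of $n\ge1$ such variables has $\mathbb ET^2\asymp n$ and $\mathbb ET^4\lesssim n^2$. Hence $\mathbb ET_+=\frac12\mathbb E|T|\gtrsim\sqrt n$. By Paley–Zygmund, $\Pr(T\ge c_2\sqrt n)\ge c_2$ for a universal $c_2\in(0,1)$. Splitting the sample into $j\le m$ blocks, each of size at least $m/(2j)$, gives

$$
\Pr\Big(f(x,y)\ge c_2\sqrt{j/(2m)}\Big)\ge c_2^{\,j}.\tag{16}
$$

The case $j=1$ shows that $\mathbb E\|f\|_\infty\gtrsim m^{-1/2}$. So (15) becomes $\mathbb E\|f\|_\infty\gtrsim\Phi$. The variance bound and Paley–Zygmund now give $\Pr(\|f\|_\infty\ge c\,\Phi)\ge c$.

For $\delta\le c_2$, taking $j=\min\{m,\lfloor\log\delta/\log c_2\rfloor\}$ in (16) gives

$$
\Pr\Big(\|f\|_\infty\ge c\min\big\{1,\sqrt{\log(1/\delta)/D}\big\}\Big)\ge\delta .
$$

Whichever of these two estimates has the larger threshold proves part (ii). ∎

### B.6 THE EXAMPLES OF SECTION 2.2

For the Gaussian kernel, $S=\|g\|/(\sigma\sqrt d)$, so $\Pr(S\ge\frac1{2\sigma})\ge\frac3{16}$. If $P(A^c)\le\frac3{32}$, Lemma 4 gives

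$$
\rho_A(x,y)\gtrsim\min\{1,\|x-y\|/\sigma\}\asymp\rho_{\mathbb R^d}(x,y),
$$

and so $W_A(\mathcal X)\gtrsim W$. This proves $\Phi\asymp\min\{1,(1+W)/\sqrt D\}$. On a ball, the value of $W$ follows from volume estimates and the bounds of Sudakov and Dudley. On the sparse vectors, $W\asymp w(\mathcal X/\sigma)\asymp\sqrt{s\log(ed/s)}$.

For the Laplace kernel, $\omega=g/|g_0|$ with $g_0$ an independent standard normal scalar. Thus $\Pr(S\ge q)\asymp1/q$ for $q\ge1$. Put $\varepsilon=(r^2d/D)^{1/3}$. In the range of (4), we have $\max\{r,D^{-1/2}\}\le\varepsilon\le1$.

The set $A=\{S\le1/\varepsilon\}$ has $P(A^c)\lesssim\varepsilon$ and $\rho_A(x,y)\lesssim\|x-y\|/\sqrt\varepsilon$. So $W_A(\mathcal X)\lesssim r\sqrt{d/\varepsilon}=\varepsilon\sqrt D$. Conversely, let $A$ be any set with $P(A^c)\le c\varepsilon$. Lemma 4 with $q=1/\varepsilon$ gives $\rho_A(x,y)\gtrsim\|x-y\|/\sqrt\varepsilon$ on $\mathcal X$, so $W_A(\mathcal X)\gtrsim\varepsilon\sqrt D$. Hence $\Phi\asymp\varepsilon$.

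## C PROOF OF PROPOSITION 2

### C.1 AVERAGING OVER TRANSLATIONS

The use of translates and volumes below comes from the theory of random Fourier series (Marcus and Pisier, 1981). The exponential moment step is the change of measure familiar from PAC-Bayesian bounds.

**Lemma 6.** *Let $\mathcal X$ be compact and convex, let $A$ be a Borel set, and let $\varepsilon>0$. Let $N$ be a maximal subset of $\mathcal X$ whose distinct points satisfy $\rho_A^2\ge\varepsilon$. There is $A'\subseteq A$ with $P(A\setminus A')\le\varepsilon$ such that, for both $Z=F$ and $Z=\sqrt m\,G$,*

$$
\mathbb E\sup_{\mathcal X}Z_{A'}\lesssim\mathbb E\max_NZ_A+\log|N|+d+m\varepsilon .
$$

*Proof.* The set $N$ is finite because $\rho_A$ is continuous. For the same reason, $G_A$ has a jointly measurable version, which we use. Volumes are taken in the affine hull of $\mathcal X$.

For some $x_0\in N$, the set $V=\{x\in\mathcal X:\rho_A(x,x_0)^2\le\varepsilon\}$ has volume at least $\operatorname{vol}(\mathcal X)/|N|$. Let $\mu$ be uniform on $V-x_0$, and put $\hat\mu(\omega)=\int\psi_\omega\,d\mu\in\mathbb C$. Then $\int_A(1-\operatorname{Re}\hat\mu)\,dP\le\varepsilon/2$. So the set $A'=\{\omega\in A:\operatorname{Re}\hat\mu(\omega)\ge\frac12\}$ has $P(A\setminus A')\le\varepsilon$.

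Let $\bar Z(x)=\int Z_A(x+u)\,d\mu(u)$. This averaging replaces $\psi_\omega(x)$ by $\hat\mu(\omega)\psi_\omega(x)$, both in the definition of $F_A$ and in the formula for $\rho_A$. Since $|\hat\mu|\ge\frac12$ on $A'$, (T2) for $F$ and (T3) for $G$ give

$$
\mathbb E\sup_{\mathcal X}Z_{A'}\lesssim\mathbb E\sup_{\mathcal X}\bar Z .
$$

Both processes satisfy $\mathbb E\exp(Z_A(y)-Z_A(y'))\le\exp(2m\rho_A(y,y')^2)$. For $G$ this is immediate. For $F$, apply to each summand the bound $\mathbb Ee^{\zeta^\top t}\le e^{\|t\|^2/2}\le1+2\|t\|^2$, valid for $\|t\|\le2$.

Let $\mu_0$ be uniform on $2\mathcal X-x_0$. For $x\in\mathcal X$, convexity gives $x+V-x_0\subseteq2\mathcal X-x_0$. The translate of $\mu$ by $x$ therefore has density at most $2^d|N|$ with respect to $\mu_0$.

Choose $n_x\in N$ with $\rho_A(x,n_x)^2\le\varepsilon$. Since $\rho_A$ is translation invariant, every $y\in x+V-x_0$ has $\rho_A(y,n_x)^2\le4\varepsilon$. By Jensen's inequality,

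$$
e^{\bar Z(x)-Z_A(n_x)}\le2^d|N|\sum_{n\in N}\int1\{\rho_A(y,n)^2\le4\varepsilon\}\,e^{Z_A(y)-Z_A(n)}\,d\mu_0(y).
$$

The right side does not depend on $x$, and its expectation is at most $2^d|N|^2e^{8m\varepsilon}$. Taking logarithms and using Jensen's inequality again,

$$
\mathbb E\sup_{\mathcal X}\bar Z\le\mathbb E\max_NZ_A+d\log2+2\log|N|+8m\varepsilon .\qquad∎
$$

### C.2 UPPER BOUND

Fix $A$ with $W_A(\mathcal X)<\infty$, and apply Lemma 6 with $Z=F$ and $\varepsilon=(1+W_A(\mathcal X))/\sqrt m$. By (T3),

$$
\log|N|\lesssim W_A(\mathcal X)^2/\varepsilon\le m\varepsilon .
$$

The increment $F_A(x)-F_A(y)$ has variance $m\rho_A(x,y)^2$, and its summands are independent and bounded by $2\sqrt2$. Bernstein's inequality and (T4) give

$$
\mathbb E\max_NF_A\lesssim\sqrt m\,W_A(\mathcal X)+\log|N|\lesssim m\varepsilon .
$$

So $R_{A'}\lesssim\varepsilon+d/m$, and (5) gives $R\lesssim P(A^c)+\varepsilon+d/m$. Take the infimum over $A$ and apply Lemma 1.

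### C.3 LOWER BOUNDS

Let $\eta=R+m^{-1/2}$. Apply Lemma 6 with $Z=\sqrt m\,G$, $A=\mathbb R^d$ and $\varepsilon=C_0\eta$. Lemma 2 gives $W_{\mathbb R^d}(N)\lesssim\eta\sqrt m$, and then (T3) gives $\log|N|\lesssim\eta m$. Thus $\sqrt m\,W_{A'}(\mathcal X)\lesssim\eta m+d$, while the complement of $A'$ has mass at most $C_0\eta$. Hence

$$
\Phi\lesssim R+m^{-1/2}+d/m.\tag{17}
$$

Lemma 1(b) now gives the claim for $\breve f$.

For $\tilde f$, we may assume that $d\le m$, since $\Phi\le2$. We may also assume that $\mathcal X$ is not a single point. By (17), it suffices to show that $R\lesssim\mathbb E\|\tilde f\|_\infty+\sqrt{d/m}$.

Let $u$ be uniform on the symmetric convex set $\mathcal X_\Delta$, with volume taken in its span. Split the frequencies using

$$
L=\big\{\omega:\ \Pr\nolimits_u(|\omega^\top u|>1)\le\tfrac14\big\}.
$$

*Frequencies outside $L$.* Let $t$ be uniform on $[0,1]$. Since $\mathbb E_t|\sin ts|\gtrsim\min(1,|s|)$, we have $\mathbb E_{t,u}\,a_{tu}(\omega)\gtrsim1$ for $\omega\notin L$. By monotonicity, sublinearity and Lemma 1(c),

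$$
R_{L^c}\lesssim\mathbb E_{t,u}R_{a_{tu}}\lesssim\mathbb E\|\tilde f\|_\infty+m^{-1/2}.
$$

*Frequencies in $L$.* Borell's lemma (1974) says that if a symmetric convex set $E$ has probability at least $\frac34$ under a log-concave law, then the complement of $sE$ has probability at most $3^{-(s+1)/2}$ for $s\ge1$. Applied to slabs, it gives $\mathbb E_u(\omega^\top u)^2\le C_1$ for all $\omega\in L$, with $C_1$ universal.

Fix the frequencies, and define a seminorm by $|x|_*^2=\frac1m\sum_i1_L(\omega_i)(\omega_i^\top x)^2$. By Markov's inequality, the set $B=\{x\in\mathcal X_\Delta:|x|_*^2\le2C_1\}$ has at least half the volume of $\mathcal X_\Delta$.

Suppose that points $x_j\in\mathcal X$ are more than $2s\sqrt{2C_1}$ apart in this seminorm. Then the sets $x_j-x_1+sB$ are disjoint subsets of $(1+s)\mathcal X_\Delta$. So there are at most $2(1+1/s)^d$ such points.

Given the frequencies, $F_L/\sqrt m$ is sub-Gaussian with respect to $\min\{2,|x-y|_*\}$. Dudley's bound yields

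$$
\sqrt m\,R_L\lesssim\int_0^2\sqrt{\log2+d\log(1+C/s)}\,ds\lesssim\sqrt d .
$$

Since $R\le R_L+R_{L^c}$, the proof is complete. ∎
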